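# Weight-Blind Memory in Energy Parity Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an energy parity game, a player must satisfy a parity condition without exhausting a resource that is gained and spent along the edges. We study strategies whose memory is updated from the visited states, without reading the weights. For games with $n$ states, $d$ priorities ($2\le d\le n$) and integer weights bounded by $W$, we prove three results.

(a) The worst-case memory is $\Theta(n^2dW)$, and updates that read only priorities achieve the upper bound. The bound $ndW$ stated by Chatterjee and Doyen for state-based updates therefore fails, already for $d=2$. It remains valid for updates that read edges.

(b) If the update function must be fixed before the weights are known, the worst-case memory is $W\cdot n^{\Theta(\log(2+d/\log n))}$. The lower bound holds for all $W$ if updates read only priorities, and for $W\ge n^{\log n}$ if they read states.

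(c) Switching among $\lfloor d/2\rfloor+1$ memoryless strategies is sufficient to win, and can be necessary.

## 1 Introduction

In reactive synthesis, a winning strategy in a graph game serves as a controller, and its memory measures the size of that controller. The amount of memory required depends on the specification. It also depends on what the controller can observe when it updates its memory.

Energy parity games, introduced by Chatterjee and Doyen [5], model specifications with both a functional requirement and a resource constraint. Neither requirement needs memory on its own, but their conjunction does. Theorem 1 of [5] states that memory $ndW$ suffices, and a one-player example there requires $2(n-1)W+1$. Amram, Maoz, Pistiner and Ringert [1] showed that the energy level can be truncated at $d(n-1)W$, and lowered the memory bound to $d(n-1)W+1$.

These upper bounds rest on tracking the energy level. However, the transducers defined in [5] update their memory from the current *state*, while the weights lie on *edges*. Such a transducer has no energy meter: it must infer its gains from the states it has seen. In this paper we determine the cost of that inference. Our contributions are the following.

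1. *Strategy complexity.* We construct games that require memory $\Omega(n^2dW)$ in the model of [5]. A Büchi game with 26 states already exceeds $ndW$. The step that fails in [5, Lemma 5] is the storage of the energy variation. The computational complexity results of [5] are unaffected. An upper bound $O(n^2dW)$ follows from [1] by also storing the previous state. We show that states need not be read at all: memory $n^2dW+1$ suffices with updates that read only priorities.

2. *Uniform memory.* If updates read weights, the truncated counter of [1] is a single update function that serves all games with the same parameters. We show that such a function also exists when only priorities are read, with size $W\cdot n^{O(\lambda)}$ for $\lambda=\log(2+d/\log n)$. We prove a matching lower bound $W\cdot n^{\Omega(\lambda)}$ on one fixed game graph, even though the initial memory value and the moves may depend on the weights. For $W\ge n^{\log n}$, the lower bound extends to updates that read states. Hence a uniform bound $W\cdot\mathrm{poly}(n)$ exists exactly when $d=O(\log n)$.

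3. *Decomposition.* The introduction of [5] describes winning strategies informally as built from two memoryless strategies, and the proofs apply this idea recursively. We show that the exact worst-case number is $\lfloor d/2\rfloor+1$.

*Relation to separating automata.* Our upper bounds detect energy gains using separating automata for parity games [2,3,6]. Czerwiński et al. [6] proved that these automata have quasi-polynomial size. That bound does not apply directly to uniform memory, because the next-move function, which plays the role of the rejecting states, is chosen *after* the game is known. Lemma 6 shows that a quasi-polynomial bound survives this extra freedom for deterministic automata. Its induction follows the lower bound for universal trees in [6], but it needs a new counting argument, since the automaton no longer defines a single tree.

*Relation to other memory bounds.* Memory that reads only colours, and memory that is independent of the arena, were studied in [11,4]. There the colours determine the winner of a play, whereas priorities do not determine the energy level. Closest to our third result is a theorem of Dantam and Mayr [7]: for positive mean payoff with parity, optimal randomized strategies need as many memory modes as there are even priorities.

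## 2 Definitions

Throughout, $d\ge2$, $W\ge1$ and $k=\lfloor d/2\rfloor$. Logarithms are in base 2.

**Games.** A *game graph* $G=\langle Q,E\rangle$ is a finite directed graph without dead ends, whose states are divided into $Q_1$ and $Q_2$. In a state of $Q_i$, player $i$ picks the successor. An *$(n,d,W)$-game* has at most $n$ states, priorities $p:Q\to\{0,\dots,d-1\}$ and weights $w:E\to\{-W,\dots,W\}$.

The *energy level* after a finite path is the initial credit plus the sum of its weights. A strategy of player 1 is *winning* from a state if, for some finite credit, every outcome keeps the energy level nonnegative and has an even least priority among those seen infinitely often. For each fixed credit the game is determined [12].

We write $\mathit{Attr}_i(S)$ for the set of states from which player $i$ can force a visit to $S$. For a memoryless strategy $\sigma$, the graph $G_\sigma$ keeps the edges chosen by $\sigma$ and all edges of player 2. A strategy *switches among* some memoryless strategies if each of its moves agrees with one of them.

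**Finite-memory strategies.** As in [5], a *transducer* of size $|M|$ consists of a finite set $M$, an initial value $m_0$, an update function $\alpha_u:M\times Q\to M$ and a next-move function $\alpha_n:M\times Q_1\to Q$. When the play arrives in $q$ with memory $m$, the memory becomes $\alpha_u(m,q)$, and if $q\in Q_1$ then player 1 moves to $\alpha_n(m,q)$. The update is *priority-based* if $\alpha_u(m,q)$ depends only on $m$ and $p(q)$.

An update function is *$W$-uniform* for $\langle G,p\rangle$ if, for every weight function bounded by $W$ and every winning state, some $m_0$ and $\alpha_n$ complete it to a winning transducer.

**Even graphs and automata.** We consider graphs whose edges are labelled by priorities. In a game graph, an edge is labelled by the priority of its target. Cycles need not be simple. A cycle is *even* or *odd* according to its least label, and a graph is *even* if all its cycles are. An *automaton* is a labelled graph in which each state has at most one outgoing edge with each label. We write $q\cdot v$ for the state reached from $q$ on the word $v$, when this run exists.

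Vectors in $\mathbb N^k$ are indexed by $1,3,\dots,2k-1$ and ordered lexicographically. The relations $\ge_r$ and $>_r$ compare only the components of index at most $r$.

**Known results.** A cycle is *good for energy* if it has positive weight, or has weight zero and is even. We use two facts.

- **(F1)** [5, Lemma 4] If player 1 wins from every state, there is a memoryless strategy $\sigma$ such that all cycles of $G_\sigma$ are good for energy. The statement for simple cycles extends to all cycles by decomposition.
- **(F2)** [10], see also [6]. There is a set $U\subseteq\mathbb N^k$ with $|U|\le 2n\binom{\lceil\log n\rceil+k+1}{k}$ into which every set of at most $n$ vectors can be mapped, preserving all relations $\ge_r$ and $>_r$. It is the set of leaves of a universal tree.

## 3 Strategy Complexity with Weight-Blind Memory

This section establishes the bound $\Theta(n^2dW)$. We begin with the lower bound.

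**Example 1.** Let $s,\ell\ge1$ and $L=\ell W$. Player 2 owns $x_0,\dots,x_{s-1}$ and $a_0,\dots,a_{k-1}$. Player 1 owns $h$, $y_0,\dots,y_{s-1}$, $b_0,\dots,b_{k-2}$ and $t_1,\dots,t_\ell$. The edges are as follows.

| Edges | Weight |
|---|---|
| $x_i\to y_{i'}$ for all $i,i'$ | $1$ if $i'\le i$, otherwise $0$ |
| $x_i\to h$, $\;y_i\to x_i$, $\;y_i\to t_1$, $\;h\to t_1$, $\;h\to a_j$ | $0$ |
| $a_j\to x_0$ | $1$ |
| $a_j\to b_{j-1}\to t_1$ for $j\ge1$ | $0$ |
| $t_1\to\dots\to t_\ell\to x_0$ (the *toll path*) | $-W$ each |

We set $p(a_j)=2j+1$, $p(b_j)=2j$ and $p(t_1)=2k-2$. All other states have priority $2k-1$. The game has $2s+\ell+2k$ states, and the toll path costs $L$.

**Lemma 1.** *Player 1 wins the game of Example 1 from $x_0$ with credit $0$.*

*Proof.* Let $c$ be the current energy level. In $h$ and in each $y_i$, player 1 moves to $t_1$ if $c\ge kL$. Otherwise he moves from $h$ to $a_{\lfloor c/L\rfloor}$, and from $y_i$ to $x_i$. The toll path is entered only with $c\ge L$, so the energy stays nonnegative. Suppose that the least priority seen infinitely often is $2j+1$.

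If $j=k-1$, the play eventually avoids $t_1$. Every cycle that avoids $t_1$ has positive weight, so $c$ tends to infinity. Player 1 then moves to $t_1$, a contradiction.

If $j<k-1$, then $a_j$ is visited infinitely often, and $b_0,\dots,b_j$ are eventually avoided. From then on the toll path is entered only with $c\ge(j+2)L$. Thus $c$ does not decrease while it is below $(j+1)L$, and never returns below that value after reaching it. Each visit to $a_j$ requires $c<(j+1)L$ and increases $c$. So $a_j$ is visited finitely often, a contradiction. ∎

**Lemma 2.** *In Example 1, every strategy winning from $x_0$ uses all $k+1$ edges leaving $h$, and every transducer winning from $x_0$ has size at least $ks(L-2)$.*

*Proof.* For $0\le j<k$, let $\pi_j$ be the rule that moves from $a_i$ to $x_0$ if $i\le j$, and to $b_{i-1}$ if $i>j$. In a play that follows $\pi_j$, all even priorities are at least $2j$. Hence:

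$(\star)$ A winning play that follows $\pi_j$ and avoids $a_j$ takes edges $a_i\to x_0$ only finitely often.

For the first claim, let player 2 always move from $x_0$ to $h$. If player 1 never chooses $a_j$, then by $(\star)$ a winning play against $\pi_j$ would eventually lose $L$ between any two visits to $h$, which is impossible. If he never chooses $t_1$, then only odd priorities occur against $\pi_{k-1}$.

For the second claim, let $M_j=\{m\in M\mid\alpha_n(m,h)=a_j\}$. These $k$ sets are disjoint, so it suffices to show $|M_j|\ge s(L-2)$.

Call a position of a play a *checkpoint* if its state is some $x_i$. Its *value* is the memory after that state has been read. Let player 2 follow $\pi_j$. At a checkpoint $x_i$, let him move to $y_{(i+1)\bmod s}$ if the value is in $M_j$, and to $h$ otherwise. The outcome $q_0q_1\dots$ avoids $a_j$ and has infinitely many checkpoints.

Choose checkpoints $\tau<\tau'$ with the same value and with $\tau'$ minimal. All states $x_i$ belong to player 2 and have the same successors. Therefore
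$$q_0\dots q_\tau\,(q_{\tau+1}\dots q_{\tau'})^\omega$$
is also an outcome, and it is winning. Its cycle contains an even priority, so it traverses the toll path. The cycle has nonnegative weight, so it has at least $L$ edges of weight $1$. By $(\star)$, none of them leaves a state $a_i$. Apart from the closing edge $q_{\tau'}\to q_{\tau+1}$, all of them are therefore occurrences of $x_{s-1}\to y_0$.

Between two successive occurrences of this edge, player 2 takes each of $x_0\to y_1,\dots,x_{s-2}\to y_{s-1}$, since he reaches $x_{s-1}$ in no other way. So at least $s(L-2)$ checkpoints before $\tau'$ have a value in $M_j$. These values are distinct by minimality of $\tau'$. ∎

For instance, $k=1$, $s=6$ and $\ell=12$ give a Büchi game with 26 states that requires memory $72W-12$, whereas $ndW=52W$.

We turn to the upper bound. The first step flattens the recursive decomposition of [5,8] into $k+1$ strategies on the whole graph.

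**Lemma 3.** *If player 1 wins from every state, there are memoryless strategies $\sigma_0,\dots,\sigma_k$ such that:*

*(a) for $0\le j\le k$, every cycle of $G_{\sigma_j}$ with all priorities at least $2j$ is good for energy;*

*(b) for $1\le j\le k$, the graph $G_{\ge j}=\bigcup_{i\ge j}G_{\sigma_i}$ has no cycle with least priority $2j-1$.*

*Proof.* We use downward induction on $j$. For every game with priorities at least $2j$ in which player 1 wins everywhere, we construct $\sigma_j,\dots,\sigma_k$ satisfying (a) for indices at least $j$ and (b) for indices greater than $j$. Take $\sigma_j$ from (F1). This settles $j=k$.

For $j<k$, let $A=\mathit{Attr}_1(p^{-1}(2j))$ and $H_1=Q\setminus A$. While $H_i\neq\emptyset$, compute attractors inside $H_i$, let $R_i$ be the winning region of player 1 in the subgame $H_i\setminus\mathit{Attr}_2(p^{-1}(2j+1))$, and put $H_{i+1}=H_i\setminus\mathit{Attr}_1(R_i)$.

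Removing an attractor of player 1 restricts only the moves of player 2, so player 1 wins everywhere in $H_i$. It follows that $R_i\ne\emptyset$. Otherwise player 2 would win in $H_i$ against every credit: he forces priority $2j+1$ from his attractor, and outside it he starts a spoiling strategy for the current energy level. Thus the construction terminates.

Player 2 cannot leave $R_i$ within $H_i$. Moreover, $R_i$ induces a game with priorities at least $2j+2$ in which player 1 wins everywhere. Define $\sigma_{j+1},\dots,\sigma_k$ on each $R_i$ by induction. Elsewhere they all follow the attractor strategies, with arbitrary moves at priority $2j$.

Consider a cycle of $G_{\ge j+1}$ without priority $2j$. It avoids $A$. Let $i$ be maximal such that the cycle lies in $H_i$. The cycle meets $\mathit{Attr}_1(R_i)$, so it enters $R_i$ and stays there. This proves (b) for $j+1$, and the remaining conditions follow from the induction hypothesis in $R_i$. ∎

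The next lemma is the standard conversion of progress measures [9] into automata [2,6]. A *monitor* for a labelled graph $H$ is an even automaton with an initial state from which the label sequence of every path of $H$ has a run.

**Lemma 4.** *Every even graph $H$ with at most $n$ vertices has a monitor with at most $n$ states. There is also one automaton with $|U|$ states that is a monitor for all such graphs.*

*Proof.* For odd $r$, let $\mu_r(q)$ be the largest number of labels $r$ on a path from $q$ with no label below $r$. It is finite because $H$ is even. An edge from $q$ to $q'$ with label $r$ satisfies $\mu(q)\ge_r\mu(q')$, strictly if $r$ is odd. Let $Z$ be the image of $\mu$. For the second claim, let $Z=U$ and compose $\mu$ with the map from (F2).

The automaton has state set $Z$ and starts in $\max Z$. On the letter $r$, it moves from $z$ to the largest $z'\in Z$ with $z\ge_r z'$, strictly if $r$ is odd, provided such a $z'$ exists. A cycle with odd least label $r$ would give $z>_r z$, so the automaton is even. By induction along a path of $H$, the run exists and its state is at least $\mu(q)$, where $q$ is the current vertex. ∎

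**Lemma 5.** *In every $(n,d,W)$-game, a priority-based transducer of size at most $n^2dW+1$ wins from every winning state with credit $nW$, and switches among $k+1$ memoryless strategies. The same holds with size at most $ndW|U|+1$ for an update function that depends only on $n$, $d$ and $W$.*

*Proof.* Restrict the game to the winning region and apply Lemma 3. Let $K_j$ be the subgraph of $G_{\sigma_j}$ formed by the edges with label at least $2j-1$. By (a) and (b), all its cycles are good for energy.

Let $-\varphi_j(q)$ be the least weight of a possibly empty path from $q$ in $K_j$. Then $0\le\varphi_j\le(n-1)W$. The *slack* $\varphi_j(q)+w(q,q')-\varphi_j(q')$ of an edge of $K_j$ is a nonnegative integer, and the weight of a path is at least its total slack minus $(n-1)W$. The edges of slack zero form an even graph, since their cycles have weight zero. Let $A_j$ be a monitor for this graph, from either part of Lemma 4.

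For each *level* $j<k$, the memory has the values $(j,c,z)$, where $0\le c<2nW$ and $z$ is a state of $A_j$. There is one more value, of level $k$. This gives the stated sizes. Entering a level sets $c$ to $0$ and $z$ to the initial state. We start by entering level $0$. A priority $r$ is processed at level $j$ as follows.

1. If $r\le2j-2$, enter level $\lceil r/2\rceil$. This is a *fall*.
2. Otherwise, if $j<k$, replace $z$ by $z\cdot r$. If that transition is missing, an *alarm* occurs: reset $z$ and increment $c$. When $c$ reaches $2nW$, enter level $j+1$. This is a *rise*.

In a state $q\in Q_1$, the transducer plays $\sigma_j(q)$, where $j$ is the level after $p(q)$ has been processed.

*Energy.* Cut an outcome into phases at the states that cause a fall or a rise. The edges of a phase of level $j$ lie in $K_j$, except for the last edge of a phase that ends with a fall. So every prefix of a phase has weight at least $-nW$.

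When an alarm occurs, some edge read since the last reset has positive slack, by the definition of a monitor. The only possible exception is the first alarm of the play, because the first priority read labels no edge. A phase that ends with a rise therefore has weight at least $2nW-1-(n-1)W\ge nW$. Falls never outnumber rises, so credit $nW$ suffices.

*Parity.* Suppose that the least priority seen infinitely often is $2i+1$, and consider a suffix with no smaller priority. In this suffix, falls lead only to levels at least $i+1$. At a level at most $i$ there is no fall, and alarms keep occurring because the monitor is even. So the level eventually stays at least $i+1$. The play then remains in $G_{\ge i+1}$, contradicting Lemma 3(b). ∎

**Theorem 1 (Weight-Blind Memory).**

1. *For $n\ge16$ and $2\le d\le n$, the worst-case size of a smallest winning transducer in $(n,d,W)$-games is $\Theta(n^2dW)$. The same holds for priority-based transducers.*
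2. *With priorities in $\{0,\dots,d-1\}$, player 1 can win from every winning state by switching among $\lfloor d/2\rfloor+1$ memoryless strategies. In some games no smaller number suffices.*

*Proof.* Lemma 5 gives the upper bounds, and Lemmas 1 and 2 give the lower bounds. For the first item, use Example 1 with $s=\lfloor n/8\rfloor$, $\ell=\lfloor n/2\rfloor$, and $\min(k,s)$ in place of $k$. ∎

## 4 Strategy Complexity with Uniform Memory

We now show that a quasi-polynomial factor, such as $|U|$ in Lemma 5, is unavoidable for uniform update functions. The main step concerns automata alone.

For a tuple $\delta=(\delta_0,\dots,\delta_{k-1})$ of positive integers, let $\Lambda_\delta$ be the following prefix-closed language over $\{1,\dots,2k-1\}$. A word is in $\Lambda_\delta$ if, for every $j$, each factor with no letter below $2j+1$ contains fewer than $\delta_j$ occurrences of $2j+1$.

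An automaton *tolerates* $\delta$ if it has a state from which all words of $\Lambda_\delta$ have runs, and the transitions used by these runs form an even graph. The state and the even graph may both depend on $\delta$. The automaton itself may have odd cycles.

**Lemma 6.** *An automaton with $N$ states tolerates at most $N$ tuples.*

*Proof.* We use induction on $k$. If $k=1$ and $\delta_0$ is tolerated, some run on $1^{\delta_0-1}$ repeats no state, so $\delta_0\le N$.

Let $k\ge2$, and write $e=2k-2$ and $o=2k-1$. For $\beta\ge1$ put $V_\beta=\{e,oe,\dots,o^{\beta-1}e\}^*$. A *$\beta$-block* is a nonempty set $B$ of states such that:

- from every $q\in B$, all words of $V_\beta$ have runs, and $q\cdot V_\beta=B$;
- the $o$-transitions used by these runs form no cycle.

Let $N_\beta$ be the number of $\beta$-blocks.

*Step 1: $\sum_\beta N_\beta\le N$.* Fix a $\beta$-block $B$. Let $\psi(q)$ be the length of the maximal path from $q$ along the $o$-transitions in the second condition. By determinism,
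$$\psi(q)=i+\psi(q\cdot o^i)\qquad\text{for }q\in B\text{ and }i<\beta.$$
Choose a representative $q_{\beta,B}\in B$ that minimizes $\psi$. We claim that the map $(\beta,B)\mapsto q_{\beta,B}\cdot o^{\beta-1}$ is injective.

Suppose that $(\beta,B)$ and $(\beta',B')$ have the same image $q$, with $\beta'\le\beta$. Then $q\cdot e\in B\cap B'$, and hence
$$B'=q\cdot eV_{\beta'}\subseteq q\cdot eV_\beta=B.$$
In particular $q_{\beta',B'}\in B$. For the function $\psi$ of $(\beta,B)$, minimality gives
$$\beta-1+\psi(q)=\psi(q_{\beta,B})\le\psi(q_{\beta',B'})=\beta'-1+\psi(q).$$
So $\beta=\beta'$, and then $B=B'$.

*Step 2: removing the letters $e$ and $o$.* Define an automaton $A_\beta$ over $\{1,\dots,2k-3\}$ whose states are the $\beta$-blocks. For each block $B$ and letter $r$, choose if possible a block $B'$ and a word $v\in V_\beta$ with $q_{\beta,B}\cdot rv=q_{\beta,B'}$, and set $B\cdot r=B'$.

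Suppose that the original automaton tolerates $(\delta',\beta)$ from a state $q$. We show that $A_\beta$ tolerates $\delta'$. Call a word $v_0r_1v_1\dots r_iv_i$ *padded* if $r_1\dots r_i\in\Lambda_{\delta'}$ and $v_0,\dots,v_i\in V_\beta$. Padded words belong to $\Lambda_{(\delta',\beta)}$.

From any state reached from $q$ on a padded word, some word of $V_\beta$ leads to a bottom component of the reachability relation given by $V_\beta$. This component is a $\beta$-block. Indeed, its runs on $V_\beta$ are parts of runs from $q$ on padded words, so they exist, and a cycle of their $o$-transitions would be odd.

In particular, $q\cdot v_0=q_{\beta,B_0}$ for some $v_0\in V_\beta$ and some block $B_0$. By induction on length, every word of $\Lambda_{\delta'}$ has a run from $B_0$ in $A_\beta$, and the representatives along this run are reached from $q$ on padded words.

Each $r$-transition used by these runs thus expands to a path between representatives. That path has least label $r$ and consists of transitions used from $q$ on $\Lambda_{(\delta',\beta)}$. An odd cycle would expand to an odd cycle, so $A_\beta$ tolerates $\delta'$.

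By the induction hypothesis, at most $N_\beta$ tolerated tuples end with $\beta$. Step 1 concludes the proof. ∎

The next example encodes many languages $\Lambda_\delta$ in one game graph, by varying only the weights.

**Example 2.** Let $\nu\ge0$, $\ell\ge2$ and $L=\ell W$. For $0\le v<2^\nu$, player 2 owns a state $x_v$ of priority $2k-1$. For each such $v$ and $1\le r\le2k-1$, player 1 owns a state $y_{r,v}$ of priority $r$. There is a toll path $t_1\to\dots\to t_\ell\to x_0$, where each $t_i$ has priority $0$ and each edge has weight $-W$.

Every $x_v$ has an edge to every $y_{r,v'}$. Every $y_{r,v}$ has edges of weight $0$ to $x_v$ and to $t_1$. The graph has $2k\cdot2^\nu+\ell$ states. A *round with letter $r$* is a move to some $y_{r,v}$ followed by the move to $x_v$.

A *shape* is a tuple $\gamma=(\delta_1,\dots,\delta_{k-1})$ of powers of two, possibly equal to $1$, with product at most $2^\nu$. The number of shapes is
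$$u=\binom{\nu+k-1}{\nu}.$$
Given $\gamma$, identify the counter vectors $(c_1,\dots,c_{k-1})$, where $0\le c_j<\delta_j$, with distinct indices $v$. The zero vector gets index $0$. A letter $r$ resets the counters $c_j$ with $2j+1>r$, and increments $c_j$ if $2j+1=r$. Put $w_\gamma(x_v,y_{r,v'})=0$ if $r\ne1$ and $r$ turns the counter vector $v$ into the counter vector $v'$. All other edges of player 2 have weight $1$.

Player 1 wins from $x_0$ by entering the toll path whenever the energy level is at least $L$. If this happens infinitely often, he sees priority $0$ infinitely often. Otherwise all weights are eventually $0$. The least letter occurring infinitely often is then not $1$. Nor is it $2j+1$ with $j\ge1$, since $c_j$ would grow forever.

Starting in $x_0$ and tracking the counters, player 2 can spell any word of $\Lambda_{(\delta_0,\gamma)}$ by rounds of total weight at most $\delta_0-1$, because only the letter $1$ costs him anything.

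Fix a $W$-uniform update function for this graph, with memory set $M$. Let $\mathcal M$ be the graph on $M$ with an $r$-edge from $m$ to $m'$ whenever some round with letter $r$ updates $m$ to $m'$. This graph does not depend on $\gamma$.

**Lemma 7.** *For every shape $\gamma$ there is a value $m_\gamma\in M$ with the following property. Let the $\gamma$-cost of $m\in M$ be the least $w_\gamma$-weight of a sequence of rounds from $x_0$ that updates $m_\gamma$ to $m$. Then the values of $\gamma$-cost at most $L-2$ induce an even subgraph of $\mathcal M$.*

*Proof.* Complete the update function to a transducer that wins from $x_0$ for $w_\gamma$. Some prefix of an outcome ends in $x_0$ and has the property that, in every continuation, at least $L$ is gained before the next move to $t_1$. Otherwise player 2 could return to $x_0$ with a net loss again and again. Let $m_\gamma$ be the memory after this prefix.

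Every sequence of rounds of weight at most $L-1$ extends the prefix consistently with the transducer. A round has weight at most $1$. So if $m$ has cost at most $L-2$, then $\alpha_n(m,y_{r,v})=x_v$ for all $r$ and $v$. If such values contained an odd cycle, player 2 could reach it and repeat its rounds forever, violating the parity condition. ∎

For updates that read states, we also need a simple form of the layer-cutting argument for directed feedback sets (see [13]).

**Lemma 8.** *Let $g\ge1$ be an integer. Suppose that a labelled graph has at most $N$ vertices and $k$ odd labels, and that every odd cycle has at least $3g$ edges. Then deleting at most $k(N/g)^2$ vertices makes the graph even.*

*Proof.* Treat each odd label $r$ separately, keeping only the edges with label at least $r$. Maintain a partition of the remaining vertices such that every cycle lies within one part, starting with a single part.

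Suppose that a part contains a cycle through an $r$-edge $(q,q')$. The distance from $q'$ to $q$ within the part is at least $3g-1$, so the distance layers $0,\dots,3g-1$ from $q'$ are nonempty. Delete the smallest of the layers $g,\dots,2g-1$, which has at most $N/g$ vertices. Split the part into the earlier layers and the rest. No edge leads from the former to the latter, and both have at least $g$ vertices. Hence there are fewer than $N/g$ splits. ∎

**Lemma 9.** *If a $W$-uniform update function for Example 2 is priority-based, then $|M|\ge(L-1)u$. If $L\ge\max(8,ku)$, then every $W$-uniform update function for Example 2 satisfies $|M|\ge\frac{L}{11}(u/k)^{1/3}$.*

*Proof.* For a priority-based update, $\mathcal M$ is an automaton. If $\delta_0\le L-1$, the runs from $m_\gamma$ on $\Lambda_{(\delta_0,\gamma)}$ visit only values of $\gamma$-cost at most $L-2$. By Lemma 7, $\mathcal M$ tolerates all these $(L-1)u$ tuples. The first claim follows from Lemma 6.

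For the second claim, write $|M|=CL$. By Lemma 7, a sequence of $L-2$ rounds with letter $1$ from $m_\gamma$ repeats no value, so $C\ge1/2$.

Let $M'$ be the set of values that have $\gamma$-cost at most $L/2$ for some $\gamma$. An odd cycle through such a value contains a value of $\gamma$-cost at least $L-1$, and costs grow by at most $1$ along an edge. The cycle therefore has at least $L/2-1\ge3g$ edges, where $g=\lfloor L/8\rfloor\ge L/16$. Lemma 8 gives a set $F$ such that $M'\setminus F$ induces an even graph and
$$f:=|F|+1\le256kC^2+1\le260kC^2 .$$

Put $\beta=\lfloor L/(2f)\rfloor$. If $\beta=0$, then $ku\le L<520kC^2$, so $C^3\ge u/1040$.

Suppose that $\beta\ge1$, and fix $\gamma$. Starting in $x_0$ with memory $m_\gamma$, repeat the following step as long as possible, but at most $f$ times: spell a word of $\Lambda_{(\beta,\gamma)}$ that leads the memory into $F$, and then play the round $y_{1,0}\,x_0$.

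Each step has weight at most $\beta$, so all values visited have cost at most $f\beta\le L/2$. If $f$ steps were possible, some value of $F$ would occur twice with a letter $1$ in between, contradicting Lemma 7. So after fewer than $f$ steps, no word of $\Lambda_{(\beta,\gamma)}$ leads into $F$. As this language is prefix-closed, each of its words labels a path in $M'\setminus F$.

This holds for every $\gamma$. By Lemma 4, the graph induced by $M'\setminus F$ has a monitor with at most $CL$ states. The monitor tolerates every $(\delta_0,\gamma)$ with $\delta_0\le\beta$. Lemma 6 gives $CL\ge\beta u\ge Lu/(4f)$. In both cases $C^3\ge u/(1040k)$, and $1040<11^3$. ∎

**Theorem 2 (Uniform Memory).** *Let $n$ be sufficiently large, $2\le d\le n$ and $\lambda=\log(2+d/\log n)$.*

1. *One priority-based update function of size $W\cdot n^{O(\lambda)}$ is $W$-uniform for all game graphs with at most $n$ states and priorities in $\{0,\dots,d-1\}$.*
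2. *On some such game graph, every priority-based $W$-uniform update function has size $W\cdot n^{\Omega(\lambda)}$. If $W\ge n^{\log n}$, this holds for every $W$-uniform update function.*

*Proof.* The first item follows from Lemma 5 and (F2), since $\binom{a+k}{a}\le(3(1+k/a))^a$ for $a=\lceil\log n\rceil+1$.

For the second item, if $d<8\log n$ then $\lambda=O(1)$, and the game used in Theorem 1 suffices. Otherwise use Example 2 with $k'=\min(k,\lfloor\sqrt n\rfloor)$ in place of $k$, with $\nu=\lfloor\frac13\log n\rfloor$ and $\ell=\lfloor n/2\rfloor$. For large $n$ this graph has at most $n$ states, and
$$n^{\Omega(\lambda)}=(k'/\nu)^\nu\le u\le(k')^\nu\le n^{\log n}.$$
In particular, $W\ge n^{\log n}$ implies $L\ge\max(8,k'u)$. Both bounds now follow from Lemma 9. ∎

Table 1 collects the bounds. We leave open whether the uniform lower bound for updates that read states also holds for small $W$.

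| The update reads | Update chosen for the game | Update fixed before the weights |
|---|---|---|
| weights [1] | at most $d(n-1)W+1$ | at most $d(n-1)W+1$ |
| states | $\Theta(n^2dW)$ | $W\cdot n^{\Theta(\lambda)}$ for $W\ge n^{\log n}$ |
| priorities | $\Theta(n^2dW)$ | $W\cdot n^{\Theta(\lambda)}$ |

**Table 1.** Worst-case memory of player 1 for $2\le d\le n$, where $\lambda=\log(2+d/\log n)$.

## References

1. G. Amram, S. Maoz, O. Pistiner, J. O. Ringert. Energy μ-calculus: symbolic fixed-point algorithms for ω-regular energy games. arXiv:2005.00641, 2020.
2. J. Bernet, D. Janin, I. Walukiewicz. Permissive strategies: from parity games to safety games. *RAIRO Theor. Inform. Appl.* 36, 2002.
3. M. Bojańczyk, W. Czerwiński. *An Automata Toolbox.* Lecture notes, University of Warsaw, 2018.
4. P. Bouyer, S. Le Roux, Y. Oualhadj, M. Randour, P. Vandenhove. Games where you can play optimally with arena-independent finite memory. *Log. Methods Comput. Sci.* 18(1), 2022.
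5. K. Chatterjee, L. Doyen. Energy parity games. *Theor. Comput. Sci.* 458:49–60, 2012. Definitions and numbering refer to arXiv:1001.5183.
6. W. Czerwiński, L. Daviaud, N. Fijalkow, M. Jurdziński, R. Lazić, P. Parys. Universal trees grow inside separating automata: quasi-polynomial lower bounds for parity games. *SODA*, 2019.
7. M. Dantam, R. Mayr. Mean-payoff-parity and lifting strategies from MDPs to 2-player stochastic games. *CONCUR*, 2026. arXiv:2606.19324.
8. L. Daviaud, M. Jurdziński, R. Lazić. A pseudo-quasi-polynomial algorithm for mean-payoff parity games. *LICS*, 2018.
9. M. Jurdziński. Small progress measures for solving parity games. *STACS*, 2000.
10. M. Jurdziński, R. Lazić. Succinct progress measures for solving parity games. *LICS*, 2017.
11. E. Kopczyński. *Half-positional determinacy of infinite games.* PhD thesis, University of Warsaw, 2008.
12. D. A. Martin. Borel determinacy. *Ann. of Math.* 102, 1975.
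13. P. D. Seymour. Packing directed circuits fractionally. *Combinatorica* 15, 1995.
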